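# A Stochastic Proximal Algorithm for Latent Class Models Can Converge Almost Surely and Diverge in Mean Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Chen (2020) bound the mean squared error of their averaged quasi-Newton stochastic proximal algorithm by $O(n^{-1/2+\varepsilon})$ after $n$ iterations with step sizes of order $t^{-1/2-\varepsilon}$. Their theory assumes a compact parameter space, whereas their examples have unbounded ones. We show that the assumption cannot be dropped.

For each $m\ge1$ we construct data for a restricted latent class model in which the class proportions and $m$ item parameters are unknown. The other item probabilities are fixed, some at 0 or 1. The likelihood has a single stationary point, a nondegenerate global maximum. With exact posterior sampling and $0<\varepsilon<1/2$, the algorithm converges to it almost surely. Yet from every starting point, including the maximizer, the probability that the error exceeds a fixed tolerance is
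$$\exp\big\{-\Theta\big((\log_m n)^{(1+2\varepsilon)/(1-2\varepsilon)}\big)\big\},$$
where $\log_m$ is the $m$-fold logarithm. The mean-square bound survives for $m=1$. For $m=2$ no polynomial rate holds, and for $m\ge3$ the mean squared error tends to infinity as $(\log n)^{2-o(1)}$. We also prove a probability upper bound of the same form for all models with at most one unknown item parameter per class, under three conditions on the data.

## 1 Introduction

Marginal maximum likelihood estimates for latent variable models are often computed by stochastic approximation. Each iteration imputes the latent variables and moves along the complete-data score (Gu & Kong, 1998; Cai, 2010; Atchadé, Fort, & Moulines, 2017). Zhang and Chen (2020), henceforth ZC, combine this scheme with a proximal step, a truncated diagonal Hessian approximation, and Polyak–Ruppert averaging. Under their conditions H1–H9, their Theorem 4.3 states that the output $\bar\beta_n$ and its limit $\hat\beta$ satisfy
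$$\mathbb E\|\bar\beta_n-\hat\beta\|^2\le Cn^{-1/2+\varepsilon}.\tag{1.1}$$
The data are held fixed, and the expectation is over the imputations.

Condition H1 requires a compact parameter space. ZC's restricted latent class model is parameterized by unbounded logits, so it is natural to ask whether (1.1) extends to such spaces. It cannot if the iterates escape to infinity with positive probability. The interesting case is the benign one, in which there is a single stationary point and the algorithm reaches it almost surely.

In this paper, we show that (1.1) fails even then. Our examples are latent class models in which all but $m$ item parameters are fixed, and their log-likelihoods are strictly concave in suitable coordinates. Under exact sampling and for $0<\varepsilon<1/2$, we determine the probability of a nonnegligible error up to constants in the exponent. With four attributes, 26 items and three unknown item parameters, the left side of (1.1) tends to infinity. This holds for every starting point and every choice of the tuning constants.

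Our construction is closely related to work on slow gradient methods in softmax coordinates, especially Li, Wei, Chi, and Chen (2021). That work concerns how a hitting time grows with the size of the problem. We fix one problem and study the rate as $n\to\infty$. No unfavorable start is needed, because the imputation noise produces one often enough to determine the rate. A fuller comparison is given in Section 3.3.

Section 2 describes the models and the data sets, and Section 3 describes the algorithm. The results are stated in Section 4 and discussed in Section 5. The appendices contain the proofs.

## 2 Estimation of Latent Class Models

### 2.1 Problem Setup

There are $N$ respondents and $J$ binary items. Let $N_y$ be the number of respondents with response pattern $y$. Throughout, $y$ ranges over the observed patterns only.

As in Section 2.3 of ZC, class $\alpha\in\{0,1\}^K$ has probability $\pi_\alpha\propto e^{\nu_\alpha}$, with $\nu_0=0$, and responses are independent given the class. We allow two kinds of classes.

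- In a *calibrated* class, all success probabilities are known numbers in $[0,1]$.
- In a *free* class, one item has unknown success probability $q_\alpha=e^{\theta_\alpha}/(1+e^{\theta_\alpha})$, and the other probabilities are known.

The parameter $\beta\in\mathbb R^p$ collects the unknown $\nu_\alpha$ and $\theta_\alpha$.

We divide the classes into *components*. A calibrated class is one component, of mass $N\pi_\alpha$. A free class has two components, $U$ and $V$, for success and failure on its unknown item. Their masses are $u=N\pi_\alpha q_\alpha$ and $v=N\pi_\alpha(1-q_\alpha)$.

Let $x=(x_i)$ be the vector of masses. The map $\beta\mapsto x$ is a diffeomorphism onto the interior of the simplex $\{x\ge0:\sum_ix_i=N\}$. If $F_i(y)$ is the known probability of $y$ in component $i$, the log-likelihood is
$$l=\sum_yN_y\log\{P(y)/N\},\qquad P(y)=\sum_ix_iF_i(y).$$
We regard $l$ as a function of either $\beta$ or $x$, and put
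$$r(y)=N_y/P(y),\qquad R_i=\partial l/\partial x_i=\sum_yF_i(y)r(y).$$
The posterior expected number of respondents in component $i$ is $x_iR_i$. Multiplying all the $F_i(y)$ by a positive factor that depends only on $y$ changes neither the $R_i$ nor the posterior.

A *plateau* is a point of the closed simplex at which $P(y)>0$ for all $y$ and $x_i(R_i-1)=0$ for all $i$. Plateaus on the boundary lie at infinity in $\beta$.

### 2.2 A Family of Restricted Latent Class Models

Fix $m\ge1$. Let $K$ be the least integer with $2^K\ge2m+5$, and put
$$w_k=m\,10^{6(m+1-k)},\qquad 0\le k\le m+1.$$
There are $m$ free classes, labeled $k=1,\dots,m$, with components $U_k$ and $V_k$. The remaining classes are calibrated. They include classes called $U_0,S_0,\dots,S_m,Z$, as well as the bottom profile $0$ and the top profile $(1,\dots,1)$.

The patterns are $A_0,\dots,A_m$, $B_0,\dots,B_m$, $E_1,\dots,E_m$, and one *private* pattern for each calibrated class other than $U_0$. The following table assigns counts to pairs of a component and a pattern. Unlisted counts are zero.

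| Component | Counts |
|---|---|
| $U_0$ | $1000w_0$ on $A_0$ |
| $U_k$, $1\le k\le m$ | $1000w_k$ on $A_k$; $3000w_k$ on $B_{k-1}$ |
| $V_k$, $1\le k\le m$ | 2 on $A_{k-1}$; 2 on $B_k$; 6 on $E_k$ |
| $S_k$, $0\le k\le m$ | $w_k$ on $A_k$; $w_k$ on $B_k$; 1 on its private pattern |
| $Z$ | 36 on each $E_k$; $w_m$ on its private pattern |
| any other class | 1 on its private pattern |

Let $F_i$ be row $i$ divided by its total, and let $N_y$ be the total count on $y$. We call this problem $\mathcal D_m$.

It can be realized with $J=2^K+3m+1$ binary items. The bottom class fails every item and the top class passes every item. Their private patterns are the all-zero and all-one vectors.

Give each remaining pattern a marker item, and add $m$ new items, a sure item and a balancing item. Encode such a pattern $y$ by successes exactly on its own marker, the sure item, and each new item $k\ge1$ with $F_{U_k}(y)>0$. In each remaining class $\alpha$:

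- marker $y$ has odds $\sum_{i\in\alpha}F_i(y)$;
- the sure item has probability 1;
- each new item has probability $1/2$, except that new item $k$ has probability $q_k$ in free class $k$.

The probability of $y$ in component $i$ is then $F_i(y)$ times a factor that depends only on the class. Choose the probabilities of the balancing item to make these factors equal. These classes give probability zero to the all-zero and all-one vectors, as required.

Finally, take ZC's design matrix $\mathbf Q$ to consist of ones. Their order restrictions then say that every class lies between the bottom and top classes, which holds for all $\beta$. Thus $\mathcal D_m$ is their restricted latent class model with all but $m$ item probabilities held fixed, some at 0 or 1.

## 3 Stochastic Proximal Algorithm

### 3.1 General Algorithm

There is no penalty and $\beta$ is unconstrained, so the proximal map is the identity. Algorithm 1 of ZC takes the following form.

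**Algorithm 1.**

*Input:* $\beta^{(0)}\in\mathbb R^p$, constants $0<c_1\le c_2$, and step sizes $\gamma_t=\mu t^{-\omega}$, where $\mu>0$, $\omega=\frac12+\varepsilon$ and $0<\varepsilon<\frac12$.

*Update:* At iteration $t\ge1$:

1. Draw the classes $\xi^{(t)}$ of all respondents exactly from their posterior at $\beta^{(t-1)}$. Let $G^{(t)}$ be the negative complete-data score at $\beta^{(t-1)}$.
2. Set $D^{(t)}=\frac{t-1}{t}D^{(t-1)}+\frac1t\tilde D^{(t)}$. Here $\tilde D^{(t)}$ is diagonal, has entries in $[c_1,c_2]$, and is determined by the first $t$ draws.
3. Set $\beta^{(t)}=\beta^{(t-1)}-\gamma_t(D^{(t)})^{-1}G^{(t)}$.

*Output:* $\bar\beta_n=(n-\varpi)^{-1}\sum_{t=\varpi+1}^n\beta^{(t)}$, where the burn-in $\varpi\le n/2$ may depend on $n$.

**Remark 1 (Choice of scaling).** ZC obtain $\tilde D^{(t)}$ by truncating an estimate of the diagonal of the observed information. Our results hold for every rule allowed in step 2. The choice $c_1=c_2$ gives ordinary averaged stochastic gradient ascent.

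### 3.2 Example: The Problem $\mathcal D_m$

We describe the mechanism informally, measuring time by the accumulated step size $s$.

While $U_{k-1}$ is nearly empty, class $k$ is populated through $V_k$, and $1/q_k$ grows in proportion to $s$. Once $U_{k-1}$ fills, the likelihood favors $U_k$ and disfavors $V_k$. Because $q_k$ is small, the class as a whole then shrinks like $1/s$. The gradient in $\theta_k$ contains the factor $\pi_kq_k$, so $1/q_k$ falls only logarithmically in $s$. Each link of the chain therefore exponentiates the delay that it inherits.

The first delay comes from the sampling. With probability $\exp\{-O(t^\omega)\}$, nobody is imputed to class $U_0$ during the first $t$ iterations.

### 3.3 Comparison with Related Results

**Rates without compactness.** Polynomial mean-square bounds on $\mathbb R^p$ are known under convexity (Bach, 2014) and under a Kurdyka–Łojasiewicz type condition (Gadat & Panloup, 2017). Fatkhullin, He, and Hu (2024) obtain polynomial rates for objectives that become convex after a change of variables with a Lipschitz inverse. Our problems have such a change of variables, except that its inverse is not Lipschitz.

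**Large deviations.** The classical theory of escape from a stable point gives probabilities exponentially small in $1/\gamma_n$ (see, e.g., Dupuis & Kushner, 1985). This is the scale of our Lemma A.3. In our examples the error at time $n$ is governed by deviations that occurred far earlier.

**Slow gradient methods.** The idea of a chain in which each link delays the next appears in Du et al. (2017) and Li et al. (2021). In the latter, delays along the chain are repeatedly raised to the power 1.5, which gives a doubly exponential bound for softmax policy gradient. Mei et al. (2020) study slow escape from the corners of the simplex.

For two-component mixtures, Zhang, Poupart, and Trimponias (2019) observe that gradient descent barely moves the parameters of a component with small weight, whereas EM does. That observation underlies each link of our chain.

## 4 Theoretical Properties

Write $\log_h$ and $\exp_h$ for the $h$-fold iterates, with $h=0$ meaning the identity, and put
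$$\tau=\frac{\omega}{1-\omega}=\frac{1+2\varepsilon}{1-2\varepsilon}>1.$$
Positive constants $c$ and $C$ may depend on the model, the data, the inputs and scaling rule of Algorithm 1, and the tolerance $\delta$. They never depend on an iteration number.

We use the following conditions for the models of Section 2.1.

- **M1.** The map $x\mapsto(P(y))_y$ is injective on the simplex.
- **M2.** Class 0 is calibrated, and some observed pattern is possible only in class 0.
- **M3.** The log-likelihood has a stationary point $\hat\beta\in\mathbb R^p$.

By M1, the Hessian of $l$ in $x$ is negative definite along the simplex. Hence $\hat\beta$ is the only stationary point and is a nondegenerate global maximum. Condition M2 keeps the reference class from emptying.

These models satisfy all of ZC's conditions except the compactness in H1. Indeed, the latent space is finite, sampling is exact, the complete-data loss is smooth and convex with bounded gradient, and $l$ is strongly concave near $\hat\beta$.

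Call a plateau other than the maximizer *slow* if every component with $R_i>1$ belongs to a free class of zero mass whose other component has $R\le1$. There are finitely many plateaus, as shown in Appendix A.

**Theorem 4.1.** *Apply Algorithm 1 to a model of Section 2.1 that satisfies M1–M3, and let $h$ be its number of slow plateaus. For every $\delta>0$ and all large $n$,*
$$\mathbb P\Big(\sup_{t\ge n}\|\beta^{(t)}-\hat\beta\|>\delta\Big)\le\exp\big\{-c\,\big(\log_h (n^{1-\omega})\big)^{\tau}\big\}.\tag{4.1}$$
*In particular, $\beta^{(n)}$ and $\bar\beta_n$ converge to $\hat\beta$ almost surely. Moreover, if (4.1) holds with some $h\le1$, then $\mathbb E\|\bar\beta_n-\hat\beta\|^2=O(n^{-1/2-\varepsilon})$.*

When all classes are calibrated, $h=0$, so (1.1) holds without compactness under M1–M3. Our main result shows that in general both the iterated logarithms and the exponent $\tau$ are necessary.

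**Theorem 4.2.** *For every $m\ge1$, the problem $\mathcal D_m$ satisfies M1–M3. For every input to Algorithm 1, every $\delta>0$ and all large $n$,*
$$e^{-C(\log_mn)^\tau}\le\mathbb P\big(\|\bar\beta_n-\hat\beta\|\ge c\log n\big)\le\mathbb P\big(\|\bar\beta_n-\hat\beta\|>\delta\big)\le e^{-c(\log_mn)^\tau}.$$

**Corollary 4.3.** *Apply Algorithm 1 to $\mathcal D_m$ with any input, and let $\mathrm{MSE}_n=\mathbb E\|\bar\beta_n-\hat\beta\|^2$.*

1. *If $m=1$, then $\mathrm{MSE}_n=O(n^{-1/2-\varepsilon})$.*
2. *If $m=2$, then $\mathrm{MSE}_n\to0$, but $n^b\,\mathrm{MSE}_n\to\infty$ for every $b>0$.*
3. *If $m\ge3$, then $\mathrm{MSE}_n=(\log n)^2\exp\{-\Theta((\log_mn)^\tau)\}\to\infty$.*

These results do not contradict ZC's theorem. They show that its compactness assumption cannot be replaced by almost sure boundedness of the iterates, even when the stationary point is unique and the run starts there.

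## 5 Concluding Remarks

On an unbounded parameter space, almost sure convergence of the stochastic proximal algorithm is compatible with divergence in mean square. Under M1–M3 the error probability always obeys an iterated-logarithm bound, and every number of logarithms occurs. The estimation problems themselves are easy. For them, EM is the classical iteration for mixing proportions, whose log-likelihood gap is $O(1/n)$ (Csiszár & Tusnády, 1984).

The examples are worst cases. They fix most item probabilities, use probabilities 0 and 1, and have very large $N$, which we have not tried to reduce. The theorems are asymptotic and say nothing about how often a run of practical length fails. For that reason we report no simulation study.

Several questions remain open. We do not know whether the same laws occur when all item parameters are unknown. The proofs also use a diagonal scaling with $c_1>0$, and a full Hessian or a vanishing lower truncation might behave differently.

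## Appendix A: Preliminary Lemmas

This appendix uses only M1 and M2. We write $\hat x$ for the maximizer of $l$ on the closed simplex, which may lie on the boundary. We use the following notation.

- $f=l/N$, $\hat f=f(\hat x)$, $g_t=-G^{(t)}/N$ and $\kappa=c_2/c_1$.
- $\eta_t=N\gamma_t/c_1$ and $s_t=1+\sum_{i\le t}\eta_i\asymp t^{1-\omega}$.
- $\mathcal F_t$ is the $\sigma$-field generated by the first $t$ draws.
- $\Lambda_t=c_1(D^{(t-1)})^{-1}$, with $D^{(0)}=c_1I$. This matrix is $\mathcal F_{t-1}$-measurable and has diagonal entries in $[1/\kappa,1]$.
- $R_\alpha=R_i$ for a calibrated class, and $R_\alpha=q_\alpha R_U+(1-q_\alpha)R_V$ for a free class.

Step $t$ leads from $\beta^{(t-1)}$ to $\beta^{(t)}$. In sums over steps, functions are evaluated at $\beta^{(t-1)}$. The *weight* of a set of steps is the sum of their $\eta_t$.

Let $n_\alpha,n_U,n_V$ denote imputed counts. The coordinates of $g_t$ are $n_\alpha/N-\pi_\alpha$ and $\{(1-q_\alpha)n_U-q_\alpha n_V\}/N$. They lie in $[-1,1]$, and their conditional means are
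$$\frac{\partial f}{\partial\nu_\alpha}=\pi_\alpha(R_\alpha-1),\qquad\frac{\partial f}{\partial\theta_\alpha}=\pi_\alpha q_\alpha(1-q_\alpha)(R_U-R_V).\tag{A.1}$$
Respondents are imputed independently. The conditional variances are therefore at most $\pi_\alpha R_\alpha$ and $\pi_\alpha q_\alpha(1-q_\alpha)\max(R_U,R_V)$, respectively.

For a free class,
$$u(R_U-1)=N(q\,\partial_\nu f+\partial_\theta f),\qquad v(R_V-1)=N\{(1-q)\partial_\nu f-\partial_\theta f\}.$$
Together with $\sum_ix_i(R_i-1)=0$, this gives
$$\max_i x_i|R_i-1|\le C\|\nabla f\|.\tag{A.2}$$
Every term of $l$ is bounded above, so M2 gives
$$\nu_\alpha\le\log(1/\pi_0)\le C(1+\hat f-f).\tag{A.3}$$

Since $\|\Lambda_{t+1}-\Lambda_t\|\le\kappa/t\le C\eta_t$, the update satisfies
$$\beta^{(t)}-\beta^{(t-1)}=\eta_t\Lambda_t\nabla f+\eta_te_t+O(\eta_t^2),\qquad e_t=\Lambda_t(g_t-\nabla f).\tag{A.4}$$
The $e_t$ are bounded martingale differences. The Hessian of $l$ is the posterior mean of the complete-data Hessian plus the posterior covariance of the score, so it is bounded. Hence
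$$f(\beta^{(t)})-f(\beta^{(t-1)})\ge\kappa^{-1}\eta_t\|\nabla f\|^2+\eta_t\langle\nabla f,e_t\rangle-C\eta_t^2.\tag{A.5}$$

**Lemma A.1.** *On every path, $e^{|\theta_\alpha^{(t)}|}$, $e^{-\nu_\alpha^{(t)}}$ and $\|\beta^{(t)}\|$ are at most $Cs_t$.*

*Proof.* Each $z\in\{\nu_\alpha,\theta_\alpha,-\theta_\alpha\}$ falls by at most $\eta_t\min(1,e^z)$ in step $t$. So $e^{-z}$ rises by at most $e^{\eta_1}\eta_t$. Also, each coordinate moves by at most $\eta_t$. ∎

**Lemma A.2.** *Let $z_a,\dots,z_b$ have increments bounded by $C$, with $z_t\le C$ for $t<b$, and let $0\le\lambda_t\le C$.*

*(i) If $z_{t'}-z_t\ge c\sum_{t<i\le t'}\lambda_ie^{z_{i-1}}-C$ for all $a\le t<t'\le b$, then $\sum_{a<i\le b}\lambda_i\le C'e^{-z_a}$.*

*(ii) If instead $z_t-z_{t'}$ obeys this lower bound, then $\sum_{a<i\le b}\lambda_i\le C'e^{-z_b}$.*

*Proof.* In case (i), the sequence stays above $z_t-C$ after any time $t$. It therefore exceeds $z_t+1$ once the subsequent $\lambda_i$ sum to a large constant times $e^{-z_t}$. The overshoot of this sum is at most $C$, which is $O(e^{-z_t})$. Repeat the argument from the new time and sum the resulting geometric series. For (ii), reverse time and use the bound on the increments. ∎

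Fix a small $\chi>0$. Let $\mathcal G(t_0)$ be the event that
$$\Big|\sum_{a<t\le b}\eta_tX_t\Big|\le\chi\Big\{1+\sum_{a<t\le b}\eta_t\operatorname{Var}(X_t\mid\mathcal F_{t-1})\Big\}\quad\text{for all }t_0\le a<b,$$
both for $X_t=\langle\nabla f,e_t\rangle$ and for $X_t$ equal to each coordinate of $e_t$.

**Lemma A.3.** *We have $\mathbb P(\mathcal G(t_0)^c\mid\mathcal F_{t_0})\le Ce^{-ct_0^\omega}$.*

*Proof.* Take $\chi$ so small that $\chi|X_t|\le1$. Fix $a$, and put $\lambda=\chi/\eta_{a+1}$. Since $e^z\le1+z+z^2$ for $|z|\le1$ and $\eta_t$ decreases,
$$\exp\Big[\lambda\sum_{a<t\le b}\eta_t\{\pm X_t-\chi\operatorname{Var}(X_t\mid\mathcal F_{t-1})\}\Big]$$
is a supermartingale in $b$. By the maximal inequality, it ever exceeds $e^{\lambda\chi}$ with probability at most $\exp(-\chi^2/\eta_{a+1})$. Sum over $a\ge t_0$, the signs and the choices of $X_t$. ∎

### Neighborhoods of the plateaus

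Concavity gives
$$l(x')-l(x)\le\sum_ix_i'\{R_i(x)-1\}.\tag{A.6}$$
A plateau thus maximizes $l$ on the face determined by its support. By strict concavity there are finitely many plateaus, and $\hat x$ is the only one with all $R_i\le1$.

Moreover, $\|\nabla f\|$ is bounded below outside any neighborhood of the plateaus. To see this, suppose that $\nabla f\to0$ and $x\to x^*$. By (A.2),
$$N_y\le\sum_{i:F_i(y)>0}x_iR_i=\sum_{i:F_i(y)>0}x_i+o(1).$$
So every $P(y)$ is positive at $x^*$, and (A.2) shows that $x^*$ is a plateau.

Choose $\rho>0$ and $c_*>0$ so that the closed balls of radius $\rho$ about the plateaus, taken in the simplex, are disjoint and have the following properties.

- On each ball, every $P(y)$ is bounded away from zero, as is every mass that is positive at the center.
- Each strict inequality among the numbers $1$ and $R_i$ at the center holds on the ball with margin $2c_*$.
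- If M3 holds, the ball about $\hat x$ lies within $\{\|\beta-\hat\beta\|\le\delta\}$.

The $R_i$ are bounded on the balls. So there is a constant $L$ such that, on every ball and for every free class,
$$|R_\alpha-R_U|\le c_*\ \text{ if }\theta_\alpha\ge L,\qquad|R_\alpha-R_V|\le c_*\ \text{ if }\theta_\alpha\le-L.\tag{A.7}$$

Let $0<\rho'<\rho/2$, and follow the path from time $t_0$. A *visit* to a plateau begins when the iterate is within $\rho'$ of it. The visit ends when the iterate first leaves the ball of radius $\rho$. Steps not taken during a visit are *transit* steps.

**Lemma A.4.** *For suitable $\rho'$ and $\chi$ and all large $t_0$, the following hold on $\mathcal G(t_0)$.*

*(i) Successive visits are to plateaus of strictly increasing likelihood, and a visit to $\hat x$ never ends. The transit steps before the first visit have weight at most $Cs_{t_0}$.*

*(ii) Suppose that $f(\beta^{(a_0)})\ge-C$ for some $a_0\ge t_0$, as holds at the start of any visit. Then $\pi_0\ge c$ from time $a_0$ on. The weight of all later transit steps and the sum $\sum_{t>a_0}\eta_t\|\nabla f\|^2$ are at most $C$.*

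*(iii) Let $z$ be a coordinate of $\beta$. Write its derivative in (A.1) as $\sigma\phi$, where $\phi$ is $R_\alpha-1$ or $R_U-R_V$. With $a_0$ as in (ii), there is a constant $C_*$ such that, for $a_0\le a<b$,*
$$|z^{(b)}-z^{(a)}|\le C\sum_{a<t\le b}\eta_t\sigma+C_*.\tag{A.8}$$
*If $\pm\phi\ge c_*$, with a fixed sign, at all non-transit steps in $(a,b]$, then*
$$\pm(z^{(b)}-z^{(a)})\ge c\sum_{a<t\le b}\eta_t\sigma-C_*.\tag{A.9}$$

*Proof.* The conditional variance of $\langle\nabla f,e_t\rangle$ is at most $p\|\nabla f\|^2$. For $\chi\le1/(2p\kappa)$ and large $t_0$, summing (A.5) gives
$$f(\beta^{(b)})-f(\beta^{(a)})\ge\frac1{2\kappa}\sum_{a<t\le b}\eta_t\|\nabla f\|^2-2\chi,\qquad t_0\le a<b.\tag{A.10}$$

A visit that ends must cross the shell between radii $\rho/2$ and $\rho$. On that shell $\|\nabla f\|$ is bounded below, and step $t$ moves $x$ by at most $C\eta_t$. For large $t_0$, the crossing therefore contributes at least some $\Delta>0$ to the first term on the right of (A.10). This $\Delta$ does not depend on $\rho'$ or $\chi$.

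Take $\chi\le\Delta/8$. Choose $\rho'$ so that, within distance $\rho'$ of a plateau, $f$ differs from its value there by at most $\Delta/4$. After a visit to $x^*$ ends, we then have $f\ge f(x^*)+\Delta/2$ forever. This proves the first sentence of (i).

At transit steps $\|\nabla f\|\ge c$. By (A.10), those after time $a$ have weight at most $C\{1+\hat f-f(\beta^{(a)})\}$. Since $f$ is Lipschitz in $\beta$, Lemma A.1 completes (i). Part (ii) follows from the same bound, (A.10) and (A.3).

For (iii), sum (A.4). On the balls, $|\phi|\le C$ and the conditional variance of the noise in $z$ is at most $C\sigma$. For small $\chi$, the noise is therefore at most a constant plus $(c_*/2\kappa)\sum\eta_t\sigma$. Transit steps and the $O(\eta_t^2)$ terms contribute a bounded amount. ∎

**Lemma A.5.** *On $\mathcal G(t_0)$, with $t_0$ large, the following hold.*

*(i) A visit that begins at time $a$, to a plateau that is neither slow nor $\hat x$, ends at a time $b$ with $s_b\le Cs_a$.*

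*(ii) Consider a run of consecutive visits beginning at time $a$. Suppose that one free class has $R_U>1\ge R_V$ at all the plateaus visited. Then the run ends at a time $b$ with $s_b\le e^{Cs_a}$. The same holds with $U$ and $V$ exchanged.*

*Consequently, the iterates almost surely end in a permanent visit to $\hat x$.*

*Proof.* By Lemma A.4(ii), $\pi_\alpha\asymp e^{\nu_\alpha}$ throughout.

(i) Suppose first that all components of some class have $R_i>1$. Then (A.9) and Lemma A.2(i) apply to its $\nu_\alpha$, with $\lambda_t=\eta_t$. Otherwise, up to exchanging $U$ and $V$, some free class has $R_U>1=R_V$ and $v>0$. On the ball, this class has $\theta_\alpha\le C$ and $\sigma\ge ce^{\theta_\alpha}$, so the same argument applies to $\theta_\alpha$. In both cases Lemma A.1 bounds the weight of the visit by $Cs_a$.

(ii) Inequality (A.9) holds for $\theta_\alpha$ with the plus sign. Apply Lemma A.2(i) with $\lambda_t=\eta_t\pi_\alpha$, up to the first time that $\theta_\alpha>L+C_*$. Together with Lemma A.1, it gives $\sum\eta_t\pi_\alpha\le Cs_a$ over this phase.

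In each step $\nu_\alpha$ falls by at most $\eta_t\pi_\alpha$. Hence $\pi_\alpha\ge e^{-Cs_a}$ during the phase, and the phase has weight at most $e^{Cs_a}$.

For the rest of the run, $\theta_\alpha\ge L$ by (A.9). By (A.7), we can now apply (A.9) and Lemma A.2(i) to $\nu_\alpha$. The remaining weight is therefore at most $e^{Cs_a}$.

Finally, there are finitely many visits, transit has finite weight, and $s_t\to\infty$. So a visit to $\hat x$ must occur. By Lemma A.3, $\mathcal G(t_0)$ holds for some large $t_0$ almost surely. ∎

## Appendix B: Proof of Theorem 4.1

Let $T$ be the time at which the visit to $\hat x$ begins. On $\mathcal G(t_0)$, each plateau is visited at most once. Lemma A.5(ii) applies to a single visit to a slow plateau, and Lemma A.5(i) applies to the other visits before $T$. Thus
$$s_T\le\exp_h(Cs_{t_0}).\tag{B.1}$$
Take the largest $t_0$ for which the right side is at most $s_n$. Then $t_0\asymp(\log_hs_n)^{1/(1-\omega)}$, and Lemma A.3 gives (4.1). Almost sure convergence follows.

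Now suppose that (4.1) holds with $h\le1$. Since $\tau>1$,
$$\mathbb P(\|\beta^{(t)}-\hat\beta\|>\delta)=O(t^{-3}).$$
The rest is the standard local argument. Choose $\delta$ so that $f$ is strongly concave within distance $\delta$ of $\hat\beta$. There,
$$\|\nabla f\|^2\ge c(\hat f-f)\ge c'\|\beta-\hat\beta\|^2.$$
Elsewhere, $\hat f-f(\beta^{(t)})$ and $\|\beta^{(t)}\|$ are $O(t)$ by Lemma A.1. So (A.5) shows that $a_t=\mathbb E\{\hat f-f(\beta^{(t)})\}$ satisfies
$$a_t\le(1-c\eta_t)a_{t-1}+C\eta_t^2.$$
Because $\eta_{t-1}-\eta_t=o(\eta_t^2)$, induction gives $a_t\le C\eta_t$. Hence $\mathbb E\|\beta^{(t)}-\hat\beta\|^2=O(t^{-\omega})$, and Jensen's inequality transfers this rate to $\bar\beta_n$. ∎

## Appendix C: Proof of Theorem 4.2

The rows $F_i$ of $\mathcal D_m$ are linearly independent. In a vanishing linear combination, the private patterns eliminate all calibrated classes except $U_0$. Then $E_k$ eliminates $V_k$, and $A_k$ eliminates $U_k$. This gives M1, and M2 holds by construction.

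When $x$ is the vector of row totals, $P(y)=N_y$ for all $y$ and every $R_i=1$. This interior point is $\hat x$, which gives M3.

### C.1 The plateaus

Write $u_k$ and $v_k$ for the masses of $U_k$ and $V_k$. The *level* of a plateau is the least $j$ with $u_j=0$, or $m+1$ if there is none.

**Lemma C.1.** *At a plateau of level $j$, the following hold.*

*(i) If $j\le m$, then $R_{U_j}>1$. If $1\le j\le m$, then also $R_{V_j}<1$.*

*(ii) If $j<k\le m$, then $R_{U_k}<1\le R_{V_k}$, and either $v_k>0$ or $R_{V_k}>1$.*

*(iii) Every plateau of higher level has higher likelihood.*

*Proof.* At a plateau, each mass equals its posterior expected count. It is therefore at least the count of its private pattern, if any, and at most the total count of the patterns that it can produce. We also use
$$1001w_k\le N_{A_k}\le1002w_k,\qquad w_k\le N_{B_k}\le1.004w_k,\qquad N_{E_k}=42.$$

Since $x_{S_k}\ge1$, we have $R_{S_k}=1$. This reads $r(A_k)+r(B_k)=(2+1/w_k)(1-1/x_{S_k})$, so
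$$2-2/x_{S_k}\le r(A_k)+r(B_k)\le2.001.\tag{C.1}$$
Since $w_m\le x_Z\le w_m+42m$, class $Z$ contributes between 35.99 and 36.01 to $P(E_k)$. Hence $r(E_k)\le1.167$, and $r(E_k)\ge1.166$ if $v_k=0$.

We have $R_{U_0}=r(A_0)$ and, for $k\ge1$,
$$R_{U_k}=\frac{r(A_k)+3r(B_{k-1})}4,\qquad R_{V_k}=\frac{r(A_{k-1})+r(B_k)+3r(E_k)}5.\tag{C.2}$$
If $v_k>0$, then $1=R_{V_k}\le0.8004+42/v_k$. Thus $v_k\le211$, and $V_k$ contributes at most 43 to each of $P(A_{k-1})$ and $P(B_k)$.

*Links at or beyond the level.* Suppose that $u_k=0$. By (C.1), $P(A_k)\ge1001w_k/2.001$. So $S_k$ contributes at least $500w_k$ to $P(A_k)$, and it contributes the same amount to $P(B_k)$. With (C.1), this gives
$$r(B_k)\le0.003,\qquad r(A_k)\ge1.99.\tag{C.3}$$
If $k<m$, then $R_{U_{k+1}}\le0.51$, which forces $u_{k+1}=0$. Therefore (C.3) holds for all $j\le k\le m$. For $k>j$ with $v_k=0$, (C.2) gives $R_{V_k}\ge1.09$. This proves (ii).

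*Links before the level.* We claim that, for $k<j$,
$$r(A_k)\le1+1/w_k,\qquad r(B_k)\ge1-6/w_k.\tag{C.4}$$
The first inequality holds for $k=0$, because $R_{U_0}=1$ when $j\ge1$.

Assume it for some $k<j$. If $r(B_k)\ge1$, the second inequality is immediate. Otherwise $P(B_k)>w_k$. If $k<m$, then $u_{k+1}\le N_{B_k}+N_{A_{k+1}}\le1.006w_k$. In all cases,
$$x_{S_k}/2\ge w_k-0.755w_k-43\ge0.2w_k,$$
and (C.1) gives the second inequality. If $k+1<j$, then $R_{U_{k+1}}=1$, so
$$r(A_{k+1})=4-3r(B_k)\le1+18/w_k\le1+1/w_{k+1}.$$
This proves (C.4). Substituting (C.3) and (C.4) into the formulas for $R$ gives $R_{U_j}\ge1.2$ and $R_{V_j}\le0.91$, which is (i).

*Likelihoods.* Only $U_j$ and the $V_k$ can have $R_i>1$, and their $R_i$ are at most 2.001. By (A.6),
$$l(\hat x)-l(x)\le1.001(4000w_j+10m)\le4100w_j.$$
For $j\le m$ we have $P(A_j)\le P(B_j)+43$ and $\sqrt{N_{A_j}}-\sqrt{N_{B_j}}\ge30.6\sqrt{w_j}$. Since $\sum_yP(y)=N$, the Hellinger bound for the Kullback–Leibler divergence gives
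$$l(\hat x)-l(x)=\sum_yN_y\log\frac{N_y}{P(y)}\ge\sum_y\Big(\sqrt{N_y}-\sqrt{P(y)}\Big)^2\ge450w_j.$$
The last step keeps only the terms for $A_j$ and $B_j$. As $4100w_{j+1}<450w_j$, part (iii) follows. ∎

### C.2 Upper bound

By Lemmas A.4(i) and C.1(iii), the levels of successive visits never decrease. For each $j=1,\dots,m$, the visits of level $j$ form a single run, and Lemma A.5(ii) applies to that run by Lemma C.1(i). Plateaus of levels $0$ and $m+1$ are not slow. Therefore (B.1) and (4.1) hold with $h=m$.

Suppose that $\|\beta^{(t)}-\hat\beta\|\le\delta/2$ for all $t\ge n^{1/3}$. Lemma A.1 then gives $\|\bar\beta_n-\hat\beta\|\le\delta/2+O(n^{-1/3})$. Applying (4.1) at time $\lceil n^{1/3}\rceil$ proves the upper bound.

### C.3 Lower bound

**Step 1: the cost of the first delay.** Let $\mathbb Q$ be the law under which each draw, given the past, is conditioned to put nobody in class $U_0$. Under $\mathbb Q$, the iterates follow Algorithm 1 for the model in which $F_{U_0}$ is replaced by zero. Denote its normalized log-likelihood by $f^\circ$, so that $f^\circ\le f$. This model satisfies M1 and M2, so Appendix A applies to it.

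Its maximizer $x^\circ$ is the maximizer of $l$ on the face $u_0=0$. Thus $x^\circ$ is a plateau of $\mathcal D_m$ of level 0, with $R_i\le1$ for $i\ne U_0$. By Lemma C.1(ii), it has $v_k>0$ and $R_{U_k}<R_{V_k}$ for all $k\ge1$.

By Lemma A.5, the iterates $\mathbb Q$-almost surely end in a permanent visit to $x^\circ$. During that visit, each $z\in\{\nu_{U_0},\theta_1,\dots,\theta_m\}$ has $\phi\le-c_*$ and $\sigma\ge ce^z$ in the modified model. Inequality (A.9) and Lemma A.2(ii) show that $\sup_ts_te^{z^{(t)}}<\infty$ almost surely.

We can therefore fix constants such that, with $\mathbb Q$-probability at least $1/2$, for all $t$ and all $1\le k\le m$,
$$f^\circ(\beta^{(t)})\ge-C,\qquad\pi_k^{(t)}\ge c,\qquad e^{\theta_k^{(t)}}\le C/s_t,\qquad\pi_{U_0}^{(t)}\le C/s_t.\tag{C.5}$$
Let $\mathcal E(t_1)$ be the event that (C.5) holds up to time $t_1$ and the first $t_1$ draws avoid $U_0$.

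Under $\mathbb P$, a draw at $\beta^{(t)}$ avoids $U_0$ with probability $\exp\{N(f^\circ-f)\}$. Under (C.5), the pattern probabilities of the modified model are bounded below, so $f-f^\circ\le C\pi_{U_0}\le C/s_t$. Changing measure gives
$$\mathbb P(\mathcal E(t_1))\ge\tfrac12\exp\Big(-C\sum_{t<t_1}1/s_t\Big)\ge e^{-Ct_1^\omega}.$$
By Lemma A.3, for large $t_1$,
$$\mathbb P\big(\mathcal E(t_1)\cap\mathcal G(t_1)\big)\ge e^{-Ct_1^\omega}.\tag{C.6}$$

We now work on this event in the original model. Lemma A.4 applies with $a_0=t_0=t_1$, with constants independent of $t_1$. Let $T_k\ge t_1$ be the start of the first visit of level at least $k$. These times are finite by Lemma A.5.

**Step 2: class $k$ inherits the delay.** Fix $1\le k\le m$. All visits between $t_1$ and $T_k$ have level below $k$. By Lemma C.1(ii), inequality (A.9) holds there for $\theta_k$ with the minus sign. In particular, for large $t_1$,
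$$\theta_k\le\theta_k^{(t_1)}+C_*\le-L$$
throughout this period.

Next, $\pi_k\ge c$ throughout the period. This holds at time $t_1$ and during any visit to a plateau with $v_k>0$. During any other visit $R_{V_k}>1$, so (A.7) and (A.9) allow $\nu_k$ to fall by at most $C_*$. The number of visits and the total transit weight are bounded, which proves the claim.

Hence $\sigma\ge ce^{\theta_k}$ for the coordinate $\theta_k$, and Lemma A.2(ii) gives $s_{T_k}-s_{t_1}\le C\exp(-\theta_k^{(T_k)})$. By (C.5) and the preceding display, $s_{t_1}$ obeys the same bound. Therefore
$$\exp\big(\theta_k^{(T_k)}\big)\le C/s_{T_k}.\tag{C.7}$$

**Step 3: class $k$ exponentiates the delay.** Put $a=T_k$. At time $T_{k+1}$ we have $u_k\ge c$, and so $\theta_k\ge-C$. By (C.7), for large $t_1$ there is a first time $b\in(a,T_{k+1}]$ at which
$$\theta_k^{(b)}\ge\theta_k^{(a)}+C_*+1.$$
From $a$ until just before $b$, we have $q_k\le C/s_a$ and $\theta_k\le-L$. Inequality (A.8) then gives
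$$\sum_{a<t\le b}\eta_t\pi_k\ge cs_a.$$

All visits in this period have level $k$, so $R_{V_k}<1$ at their plateaus. By (A.7) and (A.9), $\nu_k^{(b)}\le C-cs_a$. Lemma A.1 gives $e^{-\nu_k^{(b)}}\le Cs_b$, and therefore $s_{T_{k+1}}\ge\exp(cs_{T_k})$ for large $t_1$. Iterating over $k=1,\dots,m$ yields
$$s_{T_{m+1}}\ge\exp_m(cs_{t_1}).$$

Given $n$, choose the least $t_1$ for which the right side exceeds $s_n$. Then $T_{m+1}>n$ and $t_1\asymp(\log_mn)^{1/(1-\omega)}$. The probability in (C.6) is at least $\exp\{-C(\log_mn)^\tau\}$.

**Step 4: the size of the error.** Let $\psi(\beta)=\sum_\alpha\nu_\alpha$. On our event, every $\nu_\alpha$ is at most $C$ at all times.

During a visit of level $j\le m$, each component of the class containing $U_j$ has $|R_i-1|\ge c$, by Lemma C.1(i). By (A.2), that class has probability at most $C\|\nabla f\|$. At transit steps $\|\nabla f\|\ge c$. Hence $e^\psi\le C\|\nabla f\|$ at all times from $t_1$ to $n$, and Lemma A.4(ii) gives
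$$\eta_{n+1}\sum_{t=t_1}^ne^{2\psi(\beta^{(t)})}\le C.$$

For large $n$, at least $n/4$ of the averaged iterates have $t\ge t_1$. By Jensen's inequality, their mean value of $\psi$ is at most $C-\frac{1-\omega}2\log n$. The other averaged iterates have $\psi\le C$. Since $\psi$ is linear, $\psi(\bar\beta_n)\le-c\log n$, and so $\|\bar\beta_n-\hat\beta\|\ge c\log n$. ∎

## Appendix D: Proof of Corollary 4.3

Section C.2 proves (4.1) with $h=m$, so part 1 follows from the last statement of Theorem 4.1.

For every $m$, Theorem 4.2 gives
$$\mathrm{MSE}_n\ge c(\log n)^2e^{-C(\log_mn)^\tau}.$$
This proves the lower bounds in parts 2 and 3.

For the upper bounds, let $Y=\sup_t\{\hat f-f(\beta^{(t)})\}$. The martingale obtained by summing the noise terms in (A.5) is bounded in $L^2$, so Doob's inequality gives $\mathbb EY^2<\infty$. By Lemma A.1 and (A.3),
$$\|\bar\beta_n-\hat\beta\|\le C(\log n+Y).$$
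Splitting the expectation at error $\delta$ and using Theorem 4.2, we obtain
$$\mathrm{MSE}_n\le\delta^2+C(\log n)^2e^{-c(\log_mn)^\tau}+o(1).$$

For $m=2$, the middle term tends to zero because $\tau>1$, and $\delta$ is arbitrary. For $m\ge3$, we have $(\log_mn)^\tau=o(\log\log n)$, so the middle term dominates and both bounds are $(\log n)^{2-o(1)}$. ∎
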